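\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\let\hat\widehat

\begin{document}

\begin{center}
\textsf{\textbf{\Large Decorrelated Variable Importance Without Extrapolation}}\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
Measures of variable importance face a well known dilemma. Those that refit the regression are distorted by correlation between covariates. Those that remove the distortion evaluate the regression function where there are no data. We prove that for Shapley values the dilemma cannot be avoided. Whatever value function is used, a Shapley value that is free of correlation bias can amplify prediction error exponentially in the dimension, even for Normal covariates with a fixed condition number. We then show that the dilemma disappears if we keep Shapley's axioms and drop his formula. A stable attribution that is free of correlation bias exists if and only if the Gibbs sampler for the covariates has a spectral gap. In that case there is a unique least sensitive one. It equals the Shapley value under independence and can be computed by repeated regressions on the observed data. It also gives a decorrelated version of LOCO with a finite efficiency bound and no overlap condition.}
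\end{quote}

\section{Introduction}

Suppose we predict $Y\in\mathbb{R}$ from covariates $W=(W_1,\ldots,W_d)$, where $d\ge2$ and each $W_j$ may be a vector. Let $\mu(w)=\E[Y|W=w]$. When one covariate is of interest we write $X=W_j$ and let $Z=W_{-j}$ be the rest. The LOCO parameter
$$
\psi_L=\E\bigl[(\mu(X,Z)-\E[Y|Z])^2\bigr]
$$
is the accuracy lost by dropping $X$ (Lei et al., 2018; Williamson et al., 2021). It can be estimated with any good prediction method. But it shrinks to 0 as $X$ becomes predictable from $Z$, however strongly $\mu$ depends on $X$. Verdinelli and Wasserman (2021) call this {\em correlation bias}, and they propose the decorrelated parameter
$$
\psi_0=\int\!\!\int(\mu(x,z)-\mu_0(z))^2p(x)p(z)\,dx\,dz,
\qquad \mu_0(z)=\int\mu(x,z)p(x)\,dx .
$$
This requires $\mu$ at pairs $(x,z)$ that are almost never observed. For example, if $(X,Z)$ is standard bivariate Normal and $Y=X+N(0,1)$, the influence function in their Theorem 1 has infinite variance as soon as the correlation reaches $1/2$.

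The same authors argue that Shapley values do not remove correlation bias, while noting that the matter is not settled. They later concluded that removing correlation bias creates extrapolation bias (Verdinelli and Wasserman, 2024). In machine learning this is known as the choice between being true to the model and being true to the data (Chen et al., 2020).

In this paper we determine when the choice is forced. We study attributions, which split $\mu$ into one term for each covariate. We call an attribution free of correlation bias if the term for $W_j$ ignores any summand of $\mu$ that does not involve $W_j$. There are two main results.

\begin{enumerate}
\item {\em For Shapley values the choice is forced} (Theorem \ref{thm:shapley}). This holds for every value function, linear or not. Estimating a Shapley value that is free of correlation bias can require $e^{c\sqrt d}$ observations when $Y$ is bounded and each covariate is only weakly dependent on all the others. It can require $e^{cd}$ observations for Normal covariates with a fixed condition number. In both cases $\mu$ itself is easy to estimate.

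\item {\em For general attributions it is not} (Theorem \ref{thm:gibbs}). Both goals can be met exactly when the Gibbs sampler for $W$ has a spectral gap. There is then a unique optimal attribution, and its error is bounded by the prediction error with a constant that depends only on the gap. We assume no model for $\mu$, and the support of $W$ need not be a product.
\end{enumerate}

The second result gives a parameter $\psi_\star$ that equals $\psi_0$ whenever $X$ is independent of $Z$ or does not interact with $Z$. Its efficiency bound is finite whenever the gap is positive and $\E Y^4<\infty$. When there are interactions, $\psi_\star$ still depends on the correlation. We show that some such dependence is unavoidable without extrapolation.

\bigskip

{\bf Related Work.}
That conditional Shapley values reward irrelevant covariates was stressed by Janzing et al.\ (2020) and Sundararajan and Najmi (2020). That marginal methods extrapolate was stressed by Slack et al.\ (2020) and Hooker et al.\ (2021), and Miroshnikov et al.\ (2021) expressed this as a lack of continuity in $L^2$. Yeh et al.\ (2022) and Taufiq et al.\ (2023) propose intermediate value functions. These results concern particular value functions. The only argument we know that covers all of them uses perfectly dependent covariates, for which no attribution at all can succeed. The impossibility theorems of Bilodeau et al.\ (2024) address a different question, namely what attributions reveal about local model behavior.

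The closest existing remedy is the generalized functional ANOVA (Hooker, 2007; Chastaing et al., 2012; Il Idrissi et al., 2023; Ferrere et al., 2026). When this decomposition exists and is unique, it gives a Shapley value that is free of correlation bias and is defined from the observed distribution. Theorem \ref{thm:shapley} applies to it as well.

We borrow several ideas. Our main axiom is the marginality axiom of Young (1985), applied to $\mu$ rather than to a game. The lower bound uses the potential of Hart and Mas-Colell (1989). Stern and Tettenhorst (2019) obtained the Shapley value from a Poisson equation on the graph of coalitions, and Lim (2021) interpreted this through random walks. We pose the same type of equation on the covariate space. Its optimality is a nonlinear version of the minimum norm property of frame expansions (Duffin and Schaeffer, 1952). Accumulating small changes that stay near the data is also the idea behind the ALE plots of Apley and Zhu (2020).

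\bigskip

{\bf Paper Outline.}
Section \ref{sec:issues} gives the lower bounds for Shapley values. Section \ref{sec:gibbs} defines the optimal attribution and $\psi_\star$. Section \ref{sec:inference} treats inference and Section \ref{sec:examples} has examples. Section \ref{sec:other} discusses two limits of the results, and we conclude in Section \ref{sec:conclusion}. The proofs are in the appendix.

\section{Issues With Shapley Values}
\label{sec:issues}

Let $P$ be the distribution of $W$, and let $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2(P)$. For $S\subset[d]=\{1,\ldots,d\}$, let $H_S$ be the space of square integrable functions of $W_S$, and write $H_{-j}=H_{[d]\setminus\{j\}}$. Define the orthogonal projections
$$
E_jf=\E[f|W_{-j}],\qquad \Delta_j=I-E_j .
$$
The LOCO parameter of $W_j$ is $\|\Delta_j\mu\|^2$. We measure dependence by the {\em gap}
\begin{equation}\label{eq:gap}
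\gamma=\inf_{\Var(f)>0}\ \frac{\sum_j\|\Delta_jf\|^2}{\Var(f)} .
\end{equation}
The spectral gap of the random scan Gibbs sampler for $P$ is $\gamma/d$. The following facts are known.

\begin{itemize}
\item For independent covariates $\gamma=1$. This is the Efron--Stein inequality.
\item If $P$ has finite support, then $\gamma>0$ if and only if the support is connected by changes of one coordinate at a time.
\item If $d=2$, then $\gamma=1-\rho$, where $\rho$ is the maximal correlation between $W_1$ and $W_2$.
\item If $P$ has density $e^{-V}$ with $aI\preceq\nabla^2V\preceq\kappa aI$ for some $a>0$, then $\gamma\geq1/\kappa$ in every dimension (Ascolani et al., 2024). For a Normal, $\kappa$ is the condition number of the covariance matrix.
\end{itemize}
One-to-one transformations of individual covariates do not change $\gamma$, so the last fact covers Gaussian copulas.

An {\em attribution} is a collection of maps $\phi_1,\ldots,\phi_d$ from $L^2(P)$ to $L^2(P)$ such that $\phi_j(0)=0$ and

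\medskip

(A1) $\sum_j\phi_j(\mu)$ equals $\mu$ up to an additive constant.

\medskip

A {\em value function} is any rule that assigns to each $\mu$ and $S$ a prediction $v_S(\mu)\in H_S$, with $v_{[d]}(\mu)=\mu$ and $v_S(0)=0$. This is the general notion of removing covariates in Covert et al.\ (2021). The rule may depend on $P$, and it need not be linear or continuous. Its {\em Shapley value} is the attribution
$$
\phi_j(\mu)=\frac1{d!}\sum_\pi\bigl[v_{S_j(\pi)\cup\{j\}}(\mu)-v_{S_j(\pi)}(\mu)\bigr],
$$
where $S_j(\pi)$ is the set of indices that precede $j$ in the permutation $\pi$. A scalar summary is $s_j(\mu)=\Cov(\mu,\phi_j(\mu))$. For the conditional value function $v_S(\mu)=\E[\mu|W_S]$, this summary is the usual average of LOCO over submodels.

\subsection{Issue 1: Correlation Bias}

We say that an attribution is {\em free of correlation bias} if

\medskip

(A2) $\phi_j(\mu+f)=\phi_j(\mu)$ for every $j$, every $\mu$ and every $f\in H_{-j}$.

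\medskip

For a linear attribution, (A2) says only that an irrelevant covariate gets zero. To see the link with correlation, let $\mu=a(w_j)+f(w_{-j})$. Then (A2) gives $\phi_j(\mu)=\phi_j(a)$ and $\phi_i(a)=0$ for $i\ne j$. By (A1),
\begin{equation}\label{eq:additive}
\phi_j(\mu)=a+{\rm constant}
\end{equation}
whatever the correlations are. In a linear model the term for $W_j$ is $\beta_jW_j$, up to a constant. The conditional Shapley value fails (A2).

\subsection{Issue 2: Extrapolation}

A prediction method makes $\|\hat\mu-\mu\|$ small. It promises nothing about regions of low probability. So we want $\|\phi_j(\hat\mu)-\phi_j(\mu)\|$ to be at most a moderate multiple of $\|\hat\mu-\mu\|$, and we call such an attribution {\em stable}.

The conditional Shapley value is stable with constant 1, since it is an average of orthogonal projections. The marginal value function $v_S(\mu)(w)=\E[\mu(w_S,W_{-S})]$, which is the one behind $\psi_0$, satisfies (A2) but extrapolates. It is natural to look for a third value function that has the merits of both.

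\subsection{No Value Function Solves Both Issues}

\begin{theorem}\label{thm:shapley}
(a) Let $0<\theta\le1/2$, let $k\geq26/\theta^2$ be an integer and let $d=k(k+2)$. There is a distribution on $\{-1,1\}^d$, with $|\E[W_j|W_{-j}]|=\theta$ for all $j$ and $\gamma\ge1/3$, and a function $f$ with $|f|\le1$, such that
$$
P(f\ne0)\le e^{-k\theta^2/8}\qquad\mbox{and}\qquad\sum_j\E|\phi_j(f)|\geq\frac18
$$
for every Shapley value that satisfies (A2).

(b) Let $k\ge1$ and $d=3k$. There is a Normal distribution with condition number at most $800$, a polynomial $f\ne0$ and an index $j$ such that
$$
\|\phi_j(cf)\|^2\geq\frac{3^{k-1}}{4k^2}\,\|cf\|^2
$$
for every real $c$ and every Shapley value that satisfies (A2).
\end{theorem}

In each part, a single function defeats all value functions at once. In (b), the value function only needs to be defined on polynomials.

The idea of the proof is that Shapley's formula and (A2) force the purely $r$-way part of an interaction among $r$ independent covariates to receive weight $1/r$. Under dependence, interactions of different orders can almost cancel on the data. Once they receive different weights, they no longer cancel.

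\begin{corollary}\label{cor:minimax}
Fix a Shapley value that satisfies (A2). Let $\hat\phi_j$ be any estimators based on $n$ observations and on full knowledge of $P$ and $f$.

(a) In Theorem \ref{thm:shapley}(a), let $Y\in\{-1,1\}$. If $n\le e^{k\theta^2/8}$, then
$$
\max_{\mu\in\{0,f\}}\ \E\sum_j\int|\hat\phi_j-\phi_j(\mu)|\,dP\geq\frac1{32}.
$$

(b) In Theorem \ref{thm:shapley}(b), let $Y=\mu(W)+N(0,1)$ and choose $c$ so that $\|cf\|^2=1/n$. Then
$$
\max_{\mu\in\{0,cf\}}\ \E\|\hat\phi_j-\phi_j(\mu)\|^2\geq\frac{3^{k-1}}{32k^2n}.
$$
In both cases the estimator $\hat\mu=0$ has $\|\hat\mu-\mu\|^2\le1/n$.
\end{corollary}

Theorem \ref{thm:shapley} uses (A2) exactly, and it concerns the functions $\phi_j$. For linear value functions the problem persists if we allow a little bias and ask only for the numbers $s_j$. Define the bias of a value function by
$$
\tau=\sup\Bigl\{\E|v_{S\cup\{i\}}(g)-v_S(g)|:\ i\notin S,\ g\in H_{-i},\ |g|\le1\Bigr\}.
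$$
This is the largest contribution that an irrelevant covariate can make.

\begin{theorem}\label{thm:robust}
For the distribution in Theorem \ref{thm:shapley}(a), there are functions $\mu$ and $\mu'$, bounded by 1, with $P(\mu\ne\mu')\le e^{-k\theta^2/8}$, such that every linear value function satisfies
$$
\sum_j|s_j(\mu)-s_j(\mu')|\geq\frac14-8kd\tau-ke^{-k\theta^2/8}.
$$
\end{theorem}

\section{A Gibbs Sampling Approach}
\label{sec:gibbs}

\subsection{The Gibbs Attribution}

For independent covariates, the Shapley value can be described as follows. Start at $w$, resample the coordinates in random order, and credit each change in $\mu$ to the coordinate that moved. After one pass, the starting point has been forgotten.

For dependent covariates, we can stay on the data by resampling each coordinate given the others. One pass no longer forgets the starting point, so we keep going. Let $W^0,W^1,\ldots$ be the Gibbs sampler that resamples a uniformly chosen coordinate $J_t$ at step $t$. Define the {\em Gibbs attribution}
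$$
G_j\mu(w)=\sum_{t=0}^\infty\E\Bigl[\bigl(\mu(W^t)-\mu(W^{t+1})\bigr)\,1\{J_t=j\}\ \Big|\ W^0=w\Bigr].
$$
Let $L=\sum_j\Delta_j$. The sampler has transition operator $K=I-L/d$, and term $t$ of the sum is $K^t\Delta_j\mu/d$. On functions with mean zero we have $0\preceq K\preceq(1-\gamma/d)I$. So if $\gamma>0$, the sum converges in $L^2(P)$ and
\begin{equation}\label{eq:G}
G_j\mu=L^{-1}\Delta_j\mu .
\end{equation}
Here and below, $L^{-1}$ is the inverse of $L$ on functions with mean zero.

To compare attributions, take a function $h$ with mean zero and consider the contrast $\ip{h}{\phi_j(\mu)}$. An example is the difference in average attribution between two subpopulations. The sensitivity of this contrast to prediction error is
$$
\Lambda_j(h)=\sup_{\mu\ne\mu'}\frac{|\ip{h}{\phi_j(\mu)-\phi_j(\mu')}|}{\|\mu-\mu'\|}.
$$
Finally, call $i\ne j$ neighbors if $W_i$ and $W_j$ are not conditionally independent given the other covariates. Let $D$ be the largest number of neighbors of any index.

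\begin{theorem}\label{thm:gibbs}
Let $P$ be any distribution. There is an attribution that satisfies (A2) and is continuous at $\mu=0$ if and only if $\gamma>0$. In that case the following hold.
\begin{enumerate}
\item[(i)] The Gibbs attribution is linear and satisfies (A1) and (A2). Also, $G_j\mu=0$ if and only if $\mu\in H_{-j}$.

\item[(ii)] It is stable. We have $\|G_j\mu\|^2\le\|\Delta_j\mu\|^2/\gamma$, and for all $\hat\mu$ and $\mu$,
$$
\|G_j\hat\mu-G_j\mu\|^2\le\frac{\|\hat\mu-\mu\|^2}{\gamma},\qquad
\sum_j\|G_j\hat\mu-G_j\mu\|^2\le\frac{D+1}{\gamma}\,\|\hat\mu-\mu\|^2 .
$$

\item[(iii)] If the covariates are independent, it equals the conditional (and marginal) Shapley value.

\item[(iv)] It is optimal. Every attribution that satisfies (A2), linear or not, has
$$
\sum_j\Lambda_j(h)^2\geq\ip{h}{L^{-1}h}
$$
for every $h$ with mean zero. Equality holds for all such $h$ if and only if $\phi_j(\mu)-G_j\mu$ is a constant function for all $j$ and $\mu$.
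\end{enumerate}
\end{theorem}

So the Gibbs attribution has all of Shapley's properties, stated in terms of $\mu$. It adds up, it is linear, it gives zero to irrelevant covariates, and it does not depend on how the covariates are labeled. This does not contradict Shapley's uniqueness theorem, because we never form a game.

For the Normal distribution in Theorem \ref{thm:shapley}(b), the Gibbs attribution amplifies squared prediction error by at most 800 in every dimension. Every Shapley value that satisfies (A2) amplifies it by at least $3^{k-1}/(4k^2)$. In Theorem \ref{thm:shapley}(a), the total $\sum_j\E|G_jf|$ is at most $\sqrt3\,d\,e^{-k\theta^2/16}$, against $1/8$ for the Shapley values.

\bigskip

{\bf Remark:}
{\em Part (iv) is a Gauss--Markov theorem. Suppose that $P$ is known and the errors are $N(0,\sigma^2)$. For a linear attribution, the efficiency bound for the contrast is then $\sigma^2\Lambda_j(h)^2$. The Gibbs attribution minimizes the sum of these bounds for all contrasts simultaneously.}

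\subsection{Decorrelated LOCO}

LOCO misses the part of the effect of $X=W_j$ that can be recovered from $Z$. The Gibbs attribution tells us what that part is, so we add it back. Define
\begin{equation}\label{eq:psistar}
\psi_\star=\psi_L+\E\Bigl[\bigl(\E[G_j\mu\,|\,Z]\bigr)^2\Bigr].
\end{equation}

\begin{theorem}\label{thm:psistar}
Let $\gamma>0$. Then $\psi_L\le\psi_\star\le(1+1/\gamma)\psi_L$. If $X$ is independent of $Z$, or if $\mu=a(x)+f(z)$ with $a,f\in L^2(P)$, then $\psi_\star=\psi_0$.

Now let $d=2$, so that $W=(X,Z)$, and let $\rho<1$ be the maximal correlation. Write $\mu=a(x)+b(z)+r(x,z)$, where $a+b$ is the best additive approximation and $\E a=0$. Then
$$
\psi_\star=\|a\|^2+\|r\|^2\le\frac{\psi_L}{1-\rho^2}.
$$
No parameter that equals $\psi_0$ on additive functions satisfies this bound with a smaller constant.
\end{theorem}

The factor $1/(1-\rho^2)$ is the nonparametric form of the variance inflation factor. Since $\sqrt{\psi_\star}$ is a seminorm in $\mu$, these bounds also show that $\sqrt{\psi_\star}$ is Lipschitz in $L^2(P)$.

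\section{Inference}
\label{sec:inference}

In this section $P$ is unknown and $\gamma>0$. The estimators use only regressions on the observed covariates. No densities are estimated.

\subsection{Estimating $G_j\mu$}

By (\ref{eq:G}), the function $g=G_j\mu$ solves $g=d^{-1}(\sum_iE_ig+\mu-m)$, where $m=\E[Y|W_{-j}]$. This suggests an iteration similar to backfitting. Set $\hat g^{\,0}=0$ and
$$
\hat g^{\,t+1}=\frac1d\Bigl(\sum_i\hat E_i\hat g^{\,t}+\hat\mu-\hat m\Bigr),
$$
where $\hat E_i\hat g^{\,t}$ is any fitted regression of $\hat g^{\,t}(W)$ on $W_{-i}$. The last iterate is then centered.

\begin{lemma}\label{lem:iterate}
If every fitted regression has $L^2(P)$ error at most $\delta$, then
$$
\sqrt{\Var(\hat g^{\,t}-g)}\le(1-\gamma/d)^t\|g\|+2d\delta/\gamma .
$$
\end{lemma}

\subsection{Estimating $\psi_\star$}

Let $g_i=E_ig$, $u=L^{-1}g_j$ and $u_i=E_iu$. The function $u$ can be estimated by the same iteration, with $\hat g_j$ in place of $\hat\mu-\hat m$. Collect the nuisance functions as $\eta=(\mu,m,g,u,g_1,\ldots,g_d,u_1,\ldots,u_d)$ and define
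\begin{align*}
\ell(W,Y;\eta)&=(Y-m)^2-(Y-\mu)^2+2gg_j-g_j^2\\
&\quad+2(u-u_j)(Y-m)-2\sum_i(u-u_i)(g-g_i).
\end{align*}

\begin{theorem}\label{thm:eif}
Suppose that $\gamma>0$ and $\E Y^4<\infty$. In the nonparametric model, $\psi_\star$ has efficient influence function $\ell(W,Y;\eta)-\psi_\star$, and its variance $\sigma_\star^2$ is finite. Moreover, let each component of $\overline\eta$ be a function of the same covariates as the corresponding component of $\eta$, and let it be within $\delta$ of that component in $L^2(P)$. Then
$$
|\E\,\ell(W,Y;\overline\eta)-\psi_\star|\le(8d+9)\delta^2 .
$$
\end{theorem}

We estimate $\eta$ from one part of the data. Let $\hat\psi_\star$ be the average of $\ell(W,Y;\hat\eta)$ over the remaining $n$ observations.

\begin{corollary}\label{cor:clt}
Under the same conditions, suppose that every component of $\hat\eta-\eta$ is $o_P(n^{-1/4})$ in $L^2(P)$ and $o_P(1)$ in $L^4(P)$. Then $\sqrt n(\hat\psi_\star-\psi_\star)\rightsquigarrow N(0,\sigma_\star^2)$.
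\end{corollary}

As with LOCO, $\sigma_\star=0$ when $\psi_\star=0$. Near the null, the standard error should be expanded as in Verdinelli and Wasserman (2021).

\section{Examples}
\label{sec:examples}

Table \ref{tab:examples} gives population values for the four examples with correlated covariates in Verdinelli and Wasserman (2021), using their numbering. We take $W=(X,Z)$ and omit the independent irrelevant covariates, which do not change the values. The entries are computed from Normal moments.

\begin{table}[h]
\begin{center}
\begin{tabular}{cllccc}
Example & Covariates & $\mu$ & $\psi_L$ & $\psi_0$ & $\psi_\star$\\ \hline
1 & $Z=cX+N(0,1)$ & $2x$ & $4/(1+c^2)$ & 4 & 4\\
2 & $Z=X+N(0,.4^2)$ & $2x^3$ & 13.59 & 60 & 60\\
3 & $X=2Z+N(0,I_2)$ & $2x_1x_2$ & 36 & 100 & 100\\
5 & $Z=X+N(0,.4^2)$ & $2x^2+xz$ & 3.32 & 9.16 & 12.88
\end{tabular}
\end{center}
\caption{\em Population values. Here $X\sim N(0,1)$, except in Example 3, where $Z\sim N(0,I_2)$.}
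\label{tab:examples}
\end{table}

In the first three rows, $\psi_\star$ removes the correlation bias exactly. In the last row, $X$ interacts with a covariate that is correlated with it. There $a(x)=(2+(1+\rho^2)^{-1})(x^2-1)$ with $\rho^2=1/1.16$, and $\psi_\star$ differs from $\psi_0$. In Examples 2, 3 and 5, the influence function of $\psi_0$ has infinite variance and that of $\psi_\star$ has finite variance.

The same paper considers $\mu=\beta w_1$ with $d$ perfectly correlated covariates of variance 1. The conditional Shapley value gives $s_1=\beta^2/d$. In that case $\gamma=0$ and no attribution satisfies (A2). For any $\gamma>0$, however small, the Gibbs attribution gives $\Cov(\mu,G_1\mu)=\psi_\star=\beta^2$ and gives zero to the other covariates.

\section{Other Issues}
\label{sec:other}

\subsection{Interactions}

The Gibbs attribution divides an interaction among its participants in a way that depends on $P$. Even an irrelevant covariate can affect the division, and hence $\psi_\star$. One might ask for a parameter that equals $\psi_L$ when $X$ and $Z$ are independent and does not change when an irrelevant covariate is deleted. No functional of the distribution of the data has both properties.

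To see this, let $X$ be uniform on $\{-1,0,1\}$ and let $Z_1$ be an independent random sign. Let $Z_2=XZ_1$ if $X\ne0$, and let $Z_2$ be another independent random sign if $X=0$. The support is connected, so $\gamma>0$. Each $Z_i$ separately is independent of $X$. Now take $\mu=XZ_1$, which equals $X^2Z_2$ almost surely. Deleting $Z_2$ gives importance $\Var(X)=2/3$, while deleting $Z_1$ gives $\Var(X^2)=2/9$.

\subsection{Other Weights}

Theorem \ref{thm:shapley} allows any value function but keeps Shapley's equal weights on permutations. It does not cover rules that weight submodels by their predictive value, such as the proportional marginal effects of Herin et al.\ (2024). The necessary condition $\gamma>0$ and the bound in Theorem \ref{thm:gibbs}(iv) apply to every attribution that satisfies (A2), however it is constructed.

\section{Conclusion}
\label{sec:conclusion}

For attributions, the conflict between correlation bias and extrapolation has two sources. One is degeneracy of the covariates, meaning $\gamma=0$, and no method can overcome it. The other is Shapley's formula, and no value function can repair it. Replacing the random permutation by a Gibbs sampler removes the second source and is optimal in the sense of Theorem \ref{thm:gibbs}(iv).

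Some questions remain. Our lower bounds use particular distributions, and we have not characterized the distributions for which some Shapley value is stable and satisfies (A2). We do not know whether $e^{c\sqrt d}$ can be improved to $e^{cd}$ for bounded $Y$. Corollary \ref{cor:clt} assumes rates for the nuisance regressions, and we have not studied the estimators empirically.

\section{Appendix}

\subsection{Proofs for Shapley Values}

The following lemma identifies the part of a Shapley value that (A2) determines.

\begin{lemma}\label{lem:rigid}
Suppose that $P$ has a positive density with respect to the product of its marginals. Let $\phi$ be a Shapley value that satisfies (A2). Let $S\ne\emptyset$ index mutually independent covariates and let $g\in H_S$. Suppose that $h\in L^2(P)$ satisfies $E_jh=0$ and $\E[h|W_{S\setminus\{i\}}]=0$ for all $i\in S$. Then, for every $\mu$,
$$
\ip{\phi_j(\mu+g)-\phi_j(\mu)}{h}=\frac{\ip gh}{|S|}.
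$$
\end{lemma}

{\bf Proof.}
Let $m_T=\sum_{A\subset T}(-1)^{|T\setminus A|}v_A(\mu)$, which lies in $H_T$. The standard dividend formula for the Shapley value is $\phi_i(\mu)=\sum_{T\ni i}m_T/|T|$. So the potential $Q(\mu)=\sum_{T\ne\emptyset}m_T/|T|$ satisfies $Q(\mu)-\phi_i(\mu)\in H_{-i}$ for every $i$. Put
$$
q=Q(\mu+g)-Q(\mu),\qquad p_i=\phi_i(\mu+g)-\phi_i(\mu).
$$
Then $q-p_i\in H_{-i}$ for every $i$.

If $i\notin S$, then $p_i=0$ by (A2), and so $q\in H_{-i}$. Since $P$ has the same null sets as a product measure, Fubini's theorem gives $q\in H_S$. By (A1), $\sum_{i\in S}p_i=g+c$ for a constant $c$. Hence
$$
R:=|S|q-g=c+\sum_{i\in S}(q-p_i)
$$
lies in $H_S$ and is a sum of functions that each omit a coordinate in $S$.

Draw $V$ and $V'$ independently from the product of the marginals. By the last display, $\sum_{T\subset S}(-1)^{|T|}R(V'_T,V_{-T})=0$ almost surely. The function $R$ depends only on the coordinates in $S$, and these are independent under $P$. So each term is integrable, and averaging over $V'$ gives
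$$
\sum_{T\subset S}(-1)^{|T|}\,\E[R|W_{S\setminus T}]=0 .
$$
Every term with $T\neq\emptyset$ is orthogonal to $h$. Therefore $\ip Rh=0$, that is, $\ip qh=\ip gh/|S|$. Finally $\ip{p_j}h=\ip qh$, because $q-p_j\in H_{-j}$ and $E_jh=0$. $\Box$

\bigskip

Suppose that $f=\sum_\alpha g_\alpha$ is a finite sum with $g_\alpha\in H_{S_\alpha}$, and that the lemma applies to each term with the same $h$ and $j$. Adding the terms one at a time, starting from $\phi_j(0)=0$, gives
\begin{equation}\label{eq:telescope}
\ip{\phi_j(f)}h=\sum_\alpha\frac{\ip{g_\alpha}h}{|S_\alpha|}.
\end{equation}
This step does not use linearity of $\phi$.

\bigskip

{\bf Proof of Theorem \ref{thm:shapley}(a).}
{\em The distribution.} Take $k$ independent blocks. Block $l$ consists of the $k+2$ signs $B_l,A_{l,1},\ldots,A_{l,k+1}$. Let $\xi_l$ be their product, and give the block the mass function $2^{-(k+2)}(1+\theta\xi_l)$. Then $\E\xi_l=\theta$, and any proper subset of a block consists of independent fair signs. Also, $\E[W_j|W_{-j}]$ is $\theta$ times the product of the other signs in the block of $W_j$.

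Both $\Var(f)$ and $\|\Delta_jf\|^2$ are squared distances from $f$ to fixed subspaces. Comparing one block with the uniform distribution therefore shows that its gap is at least $(1-\theta)/(1+\theta)\ge1/3$. The Efron--Stein inequality across blocks gives $\gamma\ge1/3$.

Let $B=\prod_lB_l$, and let ${\cal F}$ be the space of functions of the form $B\cdot F(\xi_1,\ldots,\xi_k)$. Flipping $B_l$ and one $A_{l,i}$ together preserves $P$ and changes the sign of every function in ${\cal F}$. Hence
\begin{equation}\label{eq:flip}
\E[h|W_T]=0\quad\mbox{if $h\in{\cal F}$ and $T$ omits both $B_l$ and $A_{l,i}$ for some $l,i$.}
\end{equation}

{\em The function.} Let $\overline\xi$ be the average of the $\xi_l$, and set $f=B\cdot1\{\overline\xi\le\theta/2\}$. Hoeffding's inequality gives $P(f\ne0)\le e^{-k\theta^2/8}$. Expand the indicator as $\sum_{I\subset[k]}c_I\xi_I$, where $\xi_I=\prod_{l\in I}\xi_l$. The monomial $B\xi_I$ is the product of the covariates in the set $S_I$ that contains $B_l$ for $l\notin I$ and all the $A_{l,i}$ for $l\in I$. These covariates are independent, and $|S_I|=k(1+|I|)$.

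{\em The bound.} Let $W_j=B_1$ and $h=\Delta_jB=B(1-\theta\xi_1)$. Then $E_jh=0$. By (\ref{eq:flip}), the other condition of Lemma \ref{lem:rigid} holds for every $S_I$. The inner product $\ip{B\xi_I}h=\E[\xi_I(1-\theta\xi_1)]$ is 0 if $1\in I$, and it is $(1-\theta^2)\theta^{|I|}$ otherwise. So (\ref{eq:telescope}) gives
\begin{equation}\label{eq:M}
\ip{\phi_j(f)}h=\frac{1-\theta^2}{k}\,M,\qquad
M=\sum_{I\not\ni1}\frac{c_I\theta^{|I|}}{1+|I|}.
\end{equation}
Under $P_t$, let the $\xi_l$ be independent signs with mean 0 for $l=1$ and mean $t\theta$ for $l\ge2$. Since $1/(1+|I|)=\int_0^1t^{|I|}dt$, Hoeffding's inequality gives
$$
M=\int_0^1P_t(\overline\xi\le\theta/2)\,dt
\geq\int_0^{1/2}\Bigl(1-e^{-k\theta^2(1/2-t)^2/2}\Bigr)dt
\geq\frac12-\sqrt{\frac{\pi}{2k\theta^2}}\geq\frac14 .
$$
Because $|h|\le1+\theta$, we get $\E|\phi_j(f)|\geq(1-\theta)/(4k)\ge1/(8k)$. The same argument applies to each of $B_1,\ldots,B_k$, and we sum the $k$ bounds. $\Box$

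\bigskip

{\bf Proof of Theorem \ref{thm:shapley}(b).}
Let $\lambda=.995$. Take $k$ independent triples $(A_l,B_l,C_l)$ with
$$
C_l=\sqrt{\lambda/2}\,(A_l+B_l)+\sqrt{1-\lambda}\,\epsilon_l,
$$
where $A_l,B_l,\epsilon_l$ are independent standard Normals. The covariance matrix has eigenvalues $1$ and $1\pm\sqrt\lambda$. Its condition number is $(1+\sqrt\lambda)^2/(1-\lambda)\le800$. Define
$$
f_l=C_l^2-\E[C_l^2|A_l,B_l]=(C_l^2-1)-\lambda A_lB_l-\frac\lambda2(A_l^2-1)-\frac\lambda2(B_l^2-1).
$$
Then $\|f_l\|^2=2(1-\lambda^2)$. Let
$$
f=\prod_{l=1}^kf_l,\qquad h=f_1\prod_{l=2}^kA_lB_l,\qquad W_j=C_1 .
$$
We have $E_jh=0$, $\|h\|=\|f_1\|$ and $\|f\|=\|f_1\|^k$.

Expand $f$ by choosing one of the four terms in each $f_l$. Each resulting product depends on a set $S$ that meets every triple in $\{C\}$, $\{A,B\}$, $\{A\}$ or $\{B\}$. These covariates are independent. Deleting one element of $S$ leaves $\emptyset$, $\{A\}$ or $\{B\}$ in its triple. Given what is left, the corresponding factor of $h$ has conditional mean zero. So Lemma \ref{lem:rigid} applies to every product.

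In the first triple, the inner products of the four terms with $f_1$ are $\|f_1\|^2,0,0,0$. In the other triples, their inner products with $A_lB_l$ are $\lambda,-\lambda,0,0$. Using (\ref{eq:telescope}) and $1/|S|=\int_0^1t^{|S|-1}dt$, we get
$$
\ip{\phi_j(cf)}h=c\,\|f_1\|^2\int_0^1(\lambda t-\lambda t^2)^{k-1}dt
=\frac{c\,\|f_1\|^2\lambda^{k-1}}{(2k-1)\binom{2k-2}{k-1}} .
$$
The denominator is at most $2k\,4^{k-1}$. By the Cauchy--Schwarz inequality,
$$
\|\phi_j(cf)\|^2\geq\frac{1}{4k^2}\left(\frac{\lambda^2}{32(1-\lambda^2)}\right)^{k-1}\|cf\|^2 .
$$
The ratio in parentheses exceeds 3. $\Box$

\bigskip

{\bf Proof of Corollary \ref{cor:minimax}.}
Let ${\rm TV}$ be the total variation distance between the two distributions of the sample. In (a), ${\rm TV}\le nP(f\ne0)/2\le1/2$. In (b), the Kullback--Leibler divergence is $1/2$, so ${\rm TV}\le1/2$ by Pinsker's inequality. For any value of the estimator, the two losses sum to at least $1/8$ in (a) and at least $\|\phi_j(cf)\|^2/2$ in (b). The larger of the two risks is at least $(1-{\rm TV})/2$ times this amount. $\Box$

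\bigskip

{\bf Proof of Theorem \ref{thm:robust}.}
We use the notation from the proof of Theorem \ref{thm:shapley}(a). Let $\Pi_S$ average the coordinates outside $S$ over independent fair signs. This is a linear value function. Its Shapley value $\phi^\Pi$ divides each monomial equally among the covariates in it. If $|g|\le1$, then $|\Pi_{S\cup\{i\}}g-\Pi_Sg|\le1$, since this is half the difference of two values of $\Pi_{S\cup\{i\}}g$. In particular $|\phi^\Pi_j(g)|\le1$.

We claim that if $g,h\in{\cal F}$ are bounded by 1, then
\begin{equation}\label{eq:close}
|\ip{v_S(g)-\Pi_Sg}h|\le2d\tau\quad\mbox{for every }S.
\end{equation}
Averaging out the coordinates one at a time gives $g=\Pi_Sg+\sum_{i\notin S}g_i$. Here $|g_i|\le1$, and $g_i$ is a combination of monomials $B\xi_I$ that contain $W_i$.

The function $\Pi_Sg$ omits every coordinate outside $S$. So $v_S(\Pi_Sg)$ is within $d\tau$ in $L^1(P)$ of $v_{[d]}(\Pi_Sg)=\Pi_Sg$. Next fix $i\notin S$. Let $W_{i'}=A_{l,1}$ if $W_i=B_l$, and let $W_{i'}=B_l$ if $W_i$ is any other member of block $l$. No monomial $B\xi_I$ contains both $W_i$ and $W_{i'}$, so $g_i\in H_{-i'}$. Hence $v_S(g_i)$ is within $\tau$ of $v_{S\setminus\{i'\}}(g_i)$, which is orthogonal to $h$ by (\ref{eq:flip}). Linearity of $v_S$ now gives (\ref{eq:close}).

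Functions in ${\cal F}$ have mean zero. So (\ref{eq:close}) implies $|s_j(g)-\ip{\phi_j^\Pi(g)}g|\le4d\tau$. Take $\mu=B$ and $\mu'=B-f$, which lie in ${\cal F}$ and are bounded by 1. For $W_j=B_1$ we have $\ip{\phi_j^\Pi(f)}B=M/k$, with $M\ge1/4$ as in (\ref{eq:M}). Therefore
$$
s_j(\mu)-s_j(\mu')\geq\ip{\phi_j^\Pi(f)}B+\ip{\phi_j^\Pi(\mu')}f-8d\tau
\geq\frac1{4k}-P(f\ne0)-8d\tau .
$$
Summing over $B_1,\ldots,B_k$ completes the proof. $\Box$

\subsection{Proofs for the Gibbs Attribution}

{\bf Proof of Theorem \ref{thm:gibbs}.}
Suppose that $\gamma=0$. Then there are functions $f_n$ with variance 1 such that $\Delta_jf_n\to0$ for all $j$. If $\phi$ satisfies (A2) and is continuous at 0, then $\phi_j(f_n)=\phi_j(\Delta_jf_n)\to0$. But $\sum_j\phi_j(f_n)$ has variance 1 by (A1), which is a contradiction. From now on let $\gamma>0$. Parts (i) and (ii) give the converse.

(i) We have $\sum_jG_j\mu=L^{-1}L\mu=\mu-\E\mu$. The kernel of $G_j$ is the kernel of $\Delta_j$, which is $H_{-j}$.

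(ii) Let $g=G_j\mu$. Since $\Delta_j$ is a projection and $\Delta_j\preceq L$,
$$
\ip g{Lg}=\ip{\Delta_jg}{\Delta_j\mu}\le\ip g{Lg}^{1/2}\|\Delta_j\mu\| .
$$
Hence $\gamma\|g\|^2\le\ip g{Lg}\le\|\Delta_j\mu\|^2\le\|\mu\|^2$.

For the sum, let $y_j=L^{-1}G_j\mu$. If $i\ne j$ are not neighbors, then $E_iE_j=E_jE_i$, and so $\ip{\Delta_iy_i}{\Delta_jy_j}=\ip{\Delta_jy_i}{\Delta_iy_j}$. We use this identity for such pairs and then bound each inner product by the average of the two squared norms. This gives
$$
\Bigl\|\sum_j\Delta_jy_j\Bigr\|^2
\le(D+1)\sum_j\|\Delta_jy_j\|^2+\sum_{i\ne j}\|\Delta_iy_j\|^2
\le(D+1)\sum_j\ip{y_j}{Ly_j}
\le\frac{D+1}\gamma\sum_j\|G_j\mu\|^2 .
$$
Now $\sum_j\|G_j\mu\|^2=\ip\mu{\sum_j\Delta_jy_j}$, so the Cauchy--Schwarz inequality gives $\sum_j\|G_j\mu\|^2\le(D+1)\|\mu\|^2/\gamma$. Apply both bounds to $\hat\mu-\mu$.

(iii) Let $\mu=\sum_S\mu_S$ be the Hoeffding decomposition. Then $\Delta_j\mu_S=1\{j\in S\}\mu_S$ and $L\mu_S=|S|\mu_S$. So $G_j\mu=\sum_{S\ni j}\mu_S/|S|$. This is the dividend formula for $v_S(\mu)=\E[\mu|W_S]$.

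(iv) Let $y=L^{-1}h$ and $a_j=\Delta_jy$. Then $\ip h{G_j\mu}=\ip{a_j}\mu$ and $\sum_j\|a_j\|^2=\ip h{L^{-1}h}$. So equality holds for the Gibbs attribution, and adding constant functions does not affect it.

Let $\phi$ be any attribution that satisfies (A2). We may assume that every $\Lambda_j=\Lambda_j(h)$ is finite. Put $F_j(\mu)=\ip h{\phi_j(\mu)}$. For any $\mu$ and $t>0$, (A1) and then (A2) give
$$
t\sum_j\|a_j\|^2=\sum_j\bigl[F_j(\mu+ty)-F_j(\mu)\bigr]
=\sum_j\bigl[F_j(\mu+ta_j)-F_j(\mu)\bigr]\le t\sum_j\Lambda_j\|a_j\| .
$$
It follows that $\sum_j\Lambda_j^2\geq\sum_j\|a_j\|^2+\sum_j(\Lambda_j-\|a_j\|)^2$, which proves the inequality.

Suppose that equality holds. Then $\Lambda_j=\|a_j\|$, and the inequality in the display is an equality term by term. Taking $\mu=0$ and $\mu=-ta_j$ shows that $F_j(ta_j)=t\|a_j\|^2$ for all real $t$. Hence, for every $\mu$ and all real $t$,
$$
\bigl(F_j(\mu)-t\|a_j\|^2\bigr)^2\le\|a_j\|^2\,\|\mu-ta_j\|^2 .
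$$
If $a_j=0$, this gives $F_j(\mu)=0$. Otherwise the terms in $t^2$ cancel, so the coefficients of $t$ must agree. In both cases $F_j(\mu)=\ip{a_j}\mu=\ip h{G_j\mu}$. If this holds for every $h$ with mean zero, then $\phi_j(\mu)-G_j\mu$ is constant. $\Box$

\bigskip

{\bf Proof of Theorem \ref{thm:psistar}.}
The first claim follows from $\|E_jG_j\mu\|^2\le\|G_j\mu\|^2\le\psi_L/\gamma$. If $X$ and $Z$ are independent, then $E_j$ commutes with $L$. So $E_jG_j=L^{-1}E_j\Delta_j=0$ and $\psi_\star=\psi_L=\psi_0$. If $\mu=a(x)+f(z)$ with $\E a=0$, then $G_j\mu=a$ by (\ref{eq:additive}). So $\psi_\star=\|\Delta_ja\|^2+\|E_ja\|^2=\|a\|^2=\psi_0$.

Let $d=2$. Since $\rho<1$, the additive functions form a closed subspace, so the decomposition exists. We have $\E[r|X]=\E[r|Z]=0$. Hence $Lr=2r$ and $G_j\mu=a+r/2$. Therefore
$$
\psi_L=\|a\|^2-\|E_ja\|^2+\|r\|^2,\qquad\psi_\star=\|a\|^2+\|r\|^2 .
$$
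The bound follows from $\|E_ja\|\le\rho\|a\|$. By the definition of $\rho$, the supremum of $\psi_0/\psi_L$ over nonconstant functions $\mu=a(x)$ is $1/(1-\rho^2)$. $\Box$

\subsection{Proofs for Inference}

{\bf Proof of Lemma \ref{lem:iterate}.}
We have $\hat g^{\,t+1}-g=K(\hat g^{\,t}-g)+e_t$, where $\|e_t\|\le(d+2)\delta/d\le2\delta$. The operator $K$ shrinks standard deviations by a factor of at most $1-\gamma/d$. The result follows by summing a geometric series. $\Box$

\bigskip

{\bf Proof of Theorem \ref{thm:eif}.}
{\em The remainder.} Since $Lg=\Delta_j\mu$,
$$
\E\,\ell(W,Y;\eta)=\psi_L+\|g_j\|^2+2\ip u{\Delta_j\mu-Lg}=\psi_\star .
$$
Denote the components of $\overline\eta-\eta$ by dots. The function $\ell$ is quadratic in $\eta$, and we check that each linear term has mean zero.
\begin{itemize}
\item The term in $\dot g$ is $2\ip{g_j-Lu}{\dot g}=0$.
\item The term in $\dot u$ is $2\ip{\Delta_j\mu-Lg}{\dot u}=0$.
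\item The function $\dot\mu$ multiplies $Y-\mu$, which has mean zero given $W$.
\item Each of $\dot m,\dot g_i,\dot u_i$ lies in some $H_{-i}$ and multiplies a residual that has mean zero given $W_{-i}$.
\end{itemize}
What remains is
\begin{align*}
\E\,\ell(W,Y;\overline\eta)-\psi_\star
&=\|\dot m\|^2-\|\dot\mu\|^2+2\ip{\dot g}{\dot g_j}-\|\dot g_j\|^2\\
&\quad-2\ip{\dot u-\dot u_j}{\dot m}-2\sum_i\ip{\dot u-\dot u_i}{\dot g-\dot g_i},
\end{align*}
and this is at most $(8d+9)\delta^2$ in absolute value.

{\em Finite variance.} The operator $f\mapsto K^tf-\E f$ has norm at most $(1-\gamma/d)^t$ on $L^2$ and at most 2 on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^4$ is at most $\sqrt2(1-\gamma/d)^{t/2}$. So $L^{-1}=d^{-1}\sum_tK^t$ is bounded on the functions in $L^4$ with mean zero. Hence all the nuisance functions lie in $L^4$, and $\ell$ lies in $L^2$.

{\em Efficiency.} Tilt the distribution of $(W,Y)$ by the factor $1+ts$, where $s$ is bounded and has mean zero. The gap stays positive for small $t$. Each conditional expectation operator changes by $O(t)$ in operator norm. So does the inverse of the invertible operator $f\mapsto Lf+\E f$, and this inverse agrees with $L^{-1}$ on functions with mean zero. Hence each nuisance function changes by $O(t)$ in $L^2$. Now apply the remainder bound under the tilted distribution, with $\overline\eta$ equal to the original $\eta$. This gives
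$$
\psi_\star(t)=\E[(1+ts)\,\ell(W,Y;\eta)]+O(t^2)=\psi_\star+t\,\E[s\,(\ell-\psi_\star)]+O(t^2).
$$
These scores are dense in the nonparametric tangent space, so $\ell-\psi_\star$ is the efficient influence function. $\Box$

\bigskip

{\bf Proof of Corollary \ref{cor:clt}.}
Condition on $\hat\eta$. By Theorem \ref{thm:eif}, the difference $\ell(W,Y;\hat\eta)-\ell(W,Y;\eta)$ has mean $o_P(n^{-1/2})$. By $L^4$ consistency, it has variance $o_P(1)$. Its average over $n$ observations is therefore $o_P(n^{-1/2})$. The central limit theorem applies to the average of $\ell(W,Y;\eta)$. $\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Apley, D. W. and Zhu, J. (2020). Visualizing the effects of predictor variables in black box supervised learning models. {\em J. R. Stat. Soc. B} 82.
\item Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
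\item Bilodeau, B., Jaques, N., Koh, P. W. and Kim, B. (2024). Impossibility theorems for feature attribution. {\em Proc. Natl. Acad. Sci.} 121.
\item Chastaing, G., Gamboa, F. and Prieur, C. (2012). Generalized Hoeffding--Sobol decomposition for dependent variables: application to sensitivity analysis. {\em Electron. J. Stat.} 6.
\item Chen, H., Janizek, J. D., Lundberg, S. and Lee, S.-I. (2020). True to the model or true to the data? arXiv:2006.16234.
\item Covert, I., Lundberg, S. and Lee, S.-I. (2021). Explaining by removing: a unified framework for model explanation. {\em J. Mach. Learn. Res.} 22.
\item Duffin, R. J. and Schaeffer, A. C. (1952). A class of nonharmonic Fourier series. {\em Trans. Amer. Math. Soc.} 72.
\item Ferrere, B., Bousquet, N., Gamboa, F. and Loubes, J.-M. (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
\item Hart, S. and Mas-Colell, A. (1989). Potential, value, and consistency. {\em Econometrica} 57.
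\item Herin, M., Il Idrissi, M., Chabridon, V. and Iooss, B. (2024). Proportional marginal effects for global sensitivity analysis. {\em SIAM/ASA J. Uncertain. Quantif.} 12.
\item Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. {\em J. Comput. Graph. Statist.} 16.
\item Hooker, G., Mentch, L. and Zhou, S. (2021). Unrestricted permutation forces extrapolation. {\em Stat. Comput.} 31.
\item Il Idrissi, M., Bousquet, N., Gamboa, F., Iooss, B. and Loubes, J.-M. (2023). Hoeffding decomposition of black-box models with dependent inputs. arXiv:2310.06567.
\item Janzing, D., Minorics, L. and Bl\"obaum, P. (2020). Feature relevance quantification in explainable AI: a causal problem. {\em AISTATS}.
\item Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. {\em J. Amer. Statist. Assoc.} 113.
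\item Lim, T. (2021). Hodge theoretic reward allocation for generalized cooperative games on graphs. Preprint.
\item Miroshnikov, A., Kotsiopoulos, K., Filom, K. and Ravi Kannan, A. (2021). Stability theory of game-theoretic group feature explanations for machine learning models. arXiv:2102.10878.
\item Slack, D., Hilgard, S., Jia, E., Singh, S. and Lakkaraju, H. (2020). Fooling LIME and SHAP. {\em AIES}.
\item Stern, A. and Tettenhorst, A. (2019). Hodge decomposition and the Shapley value of a cooperative game. {\em Games Econom. Behav.} 113.
\item Sundararajan, M. and Najmi, A. (2020). The many Shapley values for model explanation. {\em ICML}.
\item Taufiq, M. F., Bl\"obaum, P. and Minorics, L. (2023). Manifold restricted interventional Shapley values. {\em AISTATS}.
\item Verdinelli, I. and Wasserman, L. (2021). Decorrelated variable importance. arXiv:2111.10853.
\item Verdinelli, I. and Wasserman, L. (2024). Feature importance: a closer look at Shapley values and LOCO. {\em Statist. Sci.} 39.
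\item Williamson, B. D., Gilbert, P. B., Carone, M. and Simon, N. (2021). Nonparametric variable importance assessment using machine learning techniques. {\em Biometrics} 77.
\item Yeh, C.-K., Lee, K.-Y., Liu, F. and Ravikumar, P. (2022). Threading the needle of on and off-manifold value functions for Shapley explanations. {\em AISTATS}.
\item Young, H. P. (1985). Monotonic solutions of cooperative games. {\em Internat. J. Game Theory} 14.
\end{list}}

\end{document}
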